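# Symmetry and the Well-Posedness of Total Variation Regularized Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which shift-invariant forward operators, such as circular blurs and partial Fourier transforms, give a well-posed least squares problem under anisotropic total variation regularization. We classify them on periodic grids of any dimension whose sides are powers of two, and on square grids whose side is even and has at most one odd prime divisor. Apart from injective operators, the only well-posed ones are equivalent to summation along coordinate directions. On every even square grid, the same holds as soon as one nonzero frequency on an axis or diagonal is measured. The proofs use a counting rule for symmetric solutions that is valid on every graph. The rule also shows that a random Fourier mask on an $N\times N$ grid needs at least on the order of $N^{3/2}$ further measurements to become well-posed.

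## 1 Introduction

Many imaging problems ask for a real image $x$ on a periodic grid $T=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_d}$, with all $N_k\ge2$, given measurements $b\approx Ax$. A standard estimate is

$$
\operatorname*{argmin}_{x}\Big\{\tfrac12\|Ax-b\|_2^2+\mathrm{TV}(x)\Big\},\qquad 
\mathrm{TV}(x)=\sum_{k=1}^d w_k\sum_{p\in T}|x(p+u_k)-x(p)|, \tag{1}
$$

where $u_k$ is the $k$-th unit vector and $w_k>0$. The problem is *well-posed* if, for every $b$, a solution exists, is unique, and depends continuously on $b$.

Sufficient conditions for uniqueness under $l_1$-type penalties were given in [1, 14]. Necessary and sufficient conditions were found for the lasso in [6] and for polyhedral norms in [13]. Everink, Dong and Andersen [5] extended these to convex piecewise linear penalties and showed that checking them is co-NP-hard, also for total variation. They point out that continuously distributed operators with enough rows are almost surely well-posed. They also construct a structured exception: the row and column sums of an image make total variation ill-posed, and further measurements do not help until the operator is injective.

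This raises the question of whether their example is an accident, or the normal behaviour of operators that treat all pixels alike. The literature on Fourier measurements does not settle it. Recovery theorems such as [2, 9, 12] give uniqueness for data generated by suitably sparse images. Candès and Tao [3, Section 3.3] prove uniqueness for all data for Gaussian $l_1$ minimization and leave the Fourier ensemble open. Uniqueness of best approximation from translation-invariant subspaces of $L^1$ on the circle was studied by Kahane [10]. The closest result we know is positive: Debarre, Denoyelle and Fageot [4] show that total variation on the continuous circle, with low-pass measurements, has a unique solution for all data.

In this work, we show that on the usual grids such uniqueness essentially never holds. Call $A$ *shift-invariant* if $\operatorname{Null}(A)$ is invariant under translations of $T$. With $e_\xi(p)=\exp(2\pi i\sum_k\xi_kp_k/N_k)$, define the *mask* of $A$ by

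$$\Omega=\{\xi\in T: Ae_\xi\ne0\}=-\Omega .$$

For a circular convolution, $\Omega$ is the support of the transfer function. For Fourier sampling of a real image on a set $S$, it is $S\cup-S$. For $I\subseteq\{1,\dots,d\}$, put

$$\Lambda_I=\{\xi:\xi_k=0\text{ for all }k\notin I\}.$$

This is the mask of summation along the directions outside $I$.

**Theorem 1.1 (classification of well-posed masks).** *Let $A$ be shift-invariant with mask $\Omega$, and assume one of the following.*

- *(a) Every $N_k$ is a power of two.*
- *(b) $T=\mathbb Z_N^2$, where $N$ is even and has at most one odd prime divisor.*
- *(c) $T=\mathbb Z_N^2$, where $N$ is even, and $\Omega$ contains some $\xi\neq0$ with $\xi_1=0$, $\xi_2=0$ or $\xi_1=\pm\xi_2$.*
- *(d) Every $N_k$ is even, and $\Omega$ contains a nonzero frequency on every coordinate axis.*

*Then (1) is well-posed if and only if $\Omega=\Lambda_I$ for some $I$.*

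On a $256\times256$ or $320\times320$ grid, for example, exactly four masks are well-posed. They measure the mean, the row sums, the column sums, or everything. The measurements in the example of [5] correspond to the union of the two axes.

Section 2 develops the counting rule on a general graph, and Section 3 uses it to prove Theorem 1.1. Section 4 shows that ill-posedness affects an open set of data and that the classification fails on odd grids. It also treats random masks on grids of every size, and tomography without periodic boundaries.

## 2 Total variation on symmetric graphs

The criterion in [5] compares the dimension of an accessible cell with the rank of $A$. When there is a symmetry, the same comparison can be made for each symmetry type separately. This is similar in spirit to the extension of Maxwell's rule for frameworks by Fowler and Guest [7]. Subsection 2.1 recalls the dimension count, and Subsection 2.2 refines it.

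### 2.1 Accessible vectors and regions

Let $G$ be a finite graph with positive link weights, not necessarily connected, and let $\mathrm{TV}_G(x)=\sum_{\{i,j\}}w_{ij}|x_i-x_j|$. Write $W=\operatorname{row}(A)$ and $K=\operatorname{Null}(A)$, and let $P$ be the orthogonal projection onto $W$.

Call $x$ *accessible* if it minimizes $\mathrm{TV}_G$ on $x+K$, or equivalently if $W\cap\partial\mathrm{TV}_G(x)\neq\emptyset$. Every coset of $K$ contains an accessible vector, and the regularized problem always has a solution, because feasible linear and convex quadratic programs that are bounded below attain their minima.

We use three facts from [5, Section 3]:

- A vector is a solution for some $b$ exactly when it is accessible.
- All solutions for one $b$ share the values $Ax$ and $\mathrm{TV}_G(x)$.
- A single-valued solution map is continuous.

Consequently, the problem is well-posed exactly when each coset of $K$ contains only one accessible vector. We then say that $(G,W)$ is well-posed.

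**Definition 2.1 (regions).** The *regions* of $x$ are the connected components left after deleting all links $\{i,j\}$ with $x_i\ne x_j$. Let $R(x)$ be the space of vectors that are constant on each region of $x$.

In the language of [5], $R(x)$ is the span of the smallest cell of the primal complex containing $x$. The following observation is standard.

**Lemma 2.1 (regions and uniqueness).** *If $x$ is accessible, then so is $x+h$ for every sufficiently small $h\in R(x)\cap K$. In particular, if $(G,W)$ is well-posed, then $P$ is injective on $R(x)$.*

*Proof.* Near $x$, the function $\mathrm{TV}_G$ is affine on $x+(R(x)\cap K)$. It has a minimum at $x$, so it is locally constant there. ∎

### 2.2 A counting rule

Let $H$ be a group of weight-preserving automorphisms of $G$ that leaves $W$ invariant. Then $P$ commutes with $H$. For a *sign character*, that is, a homomorphism $\chi:H\to\{\pm1\}$, put

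$$U_\chi=\{x: hx=\chi(h)x\text{ for all }h\in H\},\qquad m_\chi=\dim(W\cap U_\chi).$$

The trivial character is denoted by $1$. Call $x\in U_\chi$ *saturated* if it is accessible and

$$P(R(x)\cap U_\chi)=W\cap U_\chi .$$

**Lemma 2.2 (saturated vectors).** *Every $y\in W\cap U_\chi$ equals $Px$ for some accessible $x\in U_\chi$, and a saturated vector exists. If $(G,W)$ is well-posed, then for every accessible $x_0\in U_\chi$ there is a saturated $x$ with $x_0\in R(x)$.*

*Proof.* The accessible vectors with projection $y$ form a nonempty convex set that is invariant under the maps $x\mapsto\chi(h)hx$. Averaging over $H$ gives such a vector $x(y)\in U_\chi$.

There are only finitely many spaces $R(x)$. Hence the $y$ for which $x(y)$ is not saturated lie in finitely many proper subspaces of $W\cap U_\chi$. The remaining $y$ are dense.

For the last claim, choose such $y_n\to Px_0$, and pass to a subsequence on which $R(x(y_n))$ is a fixed space $R$. By Lemma 2.1, $P$ is injective on $R$, so $x(y_n)$ converges in $R$. The limit is accessible and has projection $Px_0$. By uniqueness it equals $x_0$. ∎

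The group $H$ permutes the regions of any $x\in U_\chi$. Call an orbit of regions *$\chi$-admissible* if $\chi$ is trivial on the stabilizers of its members. Every orbit contributes one dimension to $R(x)\cap U_1$. It contributes one dimension to $R(x)\cap U_\chi$ if it is $\chi$-admissible, and none otherwise.

**Proposition 2.1 (counting rule).** *Let $(G,W)$ be well-posed.*

- *(i) A saturated $x\in U_\chi$ has exactly $m_\chi$ admissible orbits of regions, and at most $m_1$ orbits in total. In particular, $m_\chi\le m_1$.*
- *(ii) If $H$ permutes the connected components of $G$ freely, then $m_\chi=m_1$.*
- *(iii) Let $\sigma\in H$ be an involution, and let $x_0$ be accessible and odd, that is, $\sigma x_0=-x_0$. Then the fixed nodes of $\sigma$ lie in at most $\operatorname{tr}(\sigma|_W)$ regions of $x_0$.*

*Proof.* (i) By saturation and Lemma 2.1, $P$ maps $R(x)\cap U_\chi$ bijectively onto $W\cap U_\chi$. It maps $R(x)\cap U_1$ injectively into $W\cap U_1$.

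(ii) Take $x$ saturated for the trivial character. Its $m_1$ orbits are free, so $\dim(R(x)\cap U_\chi)=m_1$. Injectivity of $P$ gives $m_1\le m_\chi$, and (i) gives the reverse inequality.

(iii) Use the group $\{1,\sigma\}$ with $\chi(\sigma)=-1$, so that $\operatorname{tr}(\sigma|_W)=m_1-m_\chi$. Choose a saturated $x$ with $x_0\in R(x)$. A region of $x$ containing a fixed node is by itself an inadmissible orbit, so by (i) there are at most $m_1-m_\chi$ such regions. Every region of $x$ lies within a region of $x_0$. ∎

## 3 Well-posedness for shift-invariant operators

We now let $W$ be the space of real functions in the span of $\{e_\xi:\xi\in\Omega\}$. Subsection 3.1 turns the counting rule into restrictions on $\Omega$. These suffice for parts (a) and (d) of Theorem 1.1, which are proved in Subsection 3.2. Parts (b) and (c) also use the topology of the two-dimensional torus and are proved in Subsection 3.3.

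### 3.1 Restrictions on the mask

For $J\subseteq\{1,\dots,d\}$, let $G_J$ be the grid with only the links in the directions $J$, and let $\mathrm{TV}_J$ be its total variation. All translations preserve $G_J$ and $W$, and so does the reflection $\sigma:p\mapsto-p$.

A *Nyquist frequency* is a frequency $\nu\ne0$ with $2\nu=0$. Since $\sigma e_\xi=e_{-\xi}$,

$$\operatorname{tr}(\sigma|_W)=\#\{\xi\in\Omega:2\xi=0\}. \tag{2}$$

For a subgroup $\Lambda$ of frequencies, let $\Lambda^\perp$ be the group of translations fixing every $e_\xi$ with $\xi\in\Lambda$. The complex characters of $\Lambda^\perp$ correspond to the cosets $C$ of $\Lambda$. The character belonging to $C$ has multiplicity $\#(\Omega\cap C)$ in $W\otimes\mathbb C$.

Suppose that $\Lambda^\perp$ permutes the regions of $x$ with at least $f$ free orbits. Each free orbit contributes every character once to $R(x)\otimes\mathbb C$. Applying $P$ to each character space gives

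$$\dim(R(x)\cap K)\ \ge\ \sum_{C}\max\{f-\#(\Omega\cap C),\,0\}. \tag{3}$$

**Lemma 3.1 (removing links).** *Let $(G_J,W)$ be well-posed.*

- *(i) $\Omega$ contains every $\xi$ with $\xi_k=0$ for all $k\in J$. In particular, $0\in\Omega$.*
- *(ii) If $\nu\in\Omega$ is a Nyquist frequency and $J'=\{k\in J:\nu_k=0\}$, then $(G_{J'},W)$ is well-posed.*

*Proof.* (i) The zero vector is accessible. If such a $\xi$ were missing, then $\operatorname{Re}e_\xi$ would be a nonzero element of $R(0)\cap K$, contrary to Lemma 2.1.

(ii) The function $z=e_\nu\in W$ takes the values $\pm1$. It changes sign across every link in a direction of $J\setminus J'$, and across no other link of $G_J$. Hence, for $\|y\|_\infty<1$,

$$\mathrm{TV}_J(z+y)=\mathrm{TV}_J(z)+2\Big(\sum_{k\in J\setminus J'}w_k\Big)z^Ty+\mathrm{TV}_{J'}(y).$$

The middle term is constant on cosets of $K$. Suppose that $y\ne y'$ are accessible for $G_{J'}$ and lie in one coset. For small $\varepsilon>0$, both $z+\varepsilon y$ and $z+\varepsilon y'$ are then local minimizers of $\mathrm{TV}_J$ on their common coset. By convexity they are global minimizers, a contradiction. ∎

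**Lemma 3.2 (extensions of index a power of two).** *Let $(G_J,W)$ be well-posed, and let $\Lambda\subseteq\Lambda'$ be subgroups whose index is a power of two. If $\Omega\cap\Lambda=\{0\}$ and $\Omega\cap\Lambda'$ contains no Nyquist frequency, then $\Omega\cap\Lambda'=\{0\}$.*

*Proof.* By induction we may assume that the index is two. The coset $C=\Lambda'\setminus\Lambda$ corresponds to a sign character of $\Lambda^\perp$. Proposition 2.1(i) gives $\#(\Omega\cap C)\le\#(\Omega\cap\Lambda)=1$. The set $\Omega\cap C$ is closed under negation, so a single element would be a Nyquist frequency. ∎

**Lemma 3.3 (all or nothing on a line).** *Let $(G_J,W)$ be well-posed and let $N$ be even. Let $\pi:T\to\mathbb Z_N$ be a homomorphism such that the values $\pi(u_k)$, $k\in J$, lie in $\{0,\pm1\}$ and are not all zero. Let $\Lambda$ be the group of frequencies of functions $g\circ\pi$. Then $\Omega\cap\Lambda$ is either $\{0\}$ or $\Lambda$.*

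*Proof.* The value $\mathrm{TV}_J(g\circ\pi)$ is a fixed positive multiple of the total variation of $g$ on the $N$-cycle. Averaging over $\ker\pi$ preserves $K$ and does not increase $\mathrm{TV}_J$. Therefore, if $g$ is accessible on the cycle for the mask $\Omega\cap\Lambda$, then $g\circ\pi$ is accessible on $G_J$. So the problem on the cycle is well-posed, and it suffices to treat the cycle itself.

If its mask contains $N/2$, then Lemma 3.1 shows that the mask is full. Otherwise we may assume $N\ge4$, and the trace in (2) is $1$. By Proposition 2.1(iii), the nodes $0$ and $N/2$ lie in one region of every odd accessible $g$. That region contains one of the two arcs between them and, by symmetry, also the other. Hence $g=0$. By Lemma 2.2, the row space contains no nonzero odd function, so the mask is $\{0\}$. ∎

### 3.2 Grids of any dimension

*Proof of sufficiency in Theorem 1.1.* Let $\Omega=\Lambda_I$, and let $J$ be the complement of $I$. Then $P$ averages along the directions $J$, so

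$$\mathrm{TV}(x)\ge \mathrm{TV}(Px)+\mathrm{TV}_J(x).$$

An accessible $x$ therefore has $\mathrm{TV}_J(x)=0$. This means $x=Px$, so $x$ is determined by its coset. ∎

*Proof of necessity under (d).* Lemma 3.3 with $\pi(p)=p_k$ shows that $\Omega$ contains each coordinate axis, and hence the Nyquist frequency on that axis. Lemma 3.1(ii) removes all links, and Lemma 3.1(i) then gives $\Omega=T$. ∎

*Proof of necessity under (a).* Let $I$ consist of those $k$ for which some Nyquist frequency $\nu\in\Omega$ has $\nu_k\ne0$, and let $J$ be its complement. By Lemma 3.1, $(G_J,W)$ is well-posed and $\Lambda_I\subseteq\Omega$. The set $\Omega\cap\Lambda_J$ contains no Nyquist frequency, so it equals $\{0\}$ by Lemma 3.2.

Join $\Lambda_J$ to $T$ by a chain of subgroups with steps $\Lambda\subset\Lambda'$ of index two. Each group $\Lambda^\perp$ consists of translations in the directions $I$, so it permutes the components of $G_J$ freely. Proposition 2.1(ii) gives $\#(\Omega\cap\Lambda')=2\,\#(\Omega\cap\Lambda)$. Thus

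$$\#\Omega=[T:\Lambda_J]=\#\Lambda_I,$$

and $\Omega=\Lambda_I$. ∎

### 3.3 Square grids

Throughout this subsection, $T=\mathbb Z_N^2$ with $N\ge4$ even, and (1) is well-posed. The case $N=2$ is covered by part (a).

**Proposition 3.1 (masks with a Nyquist frequency).** *If $\Omega$ contains a Nyquist frequency, then $\Omega$ is a coordinate axis or all of $T$.*

*Proof.* If Lemma 3.1(ii) removes the links in both directions, then $\Omega=T$. Otherwise, after exchanging coordinates if necessary, the only Nyquist frequency in $\Omega$ is $(N/2,0)$. Then $(G_{\{2\}},W)$ is well-posed and $\mathbb Z_N\times\{0\}\subseteq\Omega$. We work on $G_{\{2\}}$, which is a disjoint union of $N$ cycles.

Apply Lemma 3.3 to $\pi(p)=cp_1+p_2$. The subgroup $\langle(c,1)\rangle$ contains $(cN/2,N/2)\notin\Omega$, so

$$\Omega\cap\langle(c,1)\rangle=\{0\}\qquad\text{for every }c\in\mathbb Z_N. \tag{4}$$

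Suppose that $\xi\in\Omega$ has $\xi_2\ne0$. By Lemma 2.2, the accessible $x$ with $Px=\operatorname{Re}e_\xi$ is invariant under $\langle\xi\rangle^\perp$. It is not a function of $p_1$ alone, because $P$ fixes all such functions. Hence one of its regions is a proper arc of a cycle. No nonzero translation preserves this arc, so its orbit is free. By (3) and Lemma 2.1, $\Omega$ meets every coset of $\langle\xi\rangle$.

Write $N=N'N''$, where $N'$ is the largest divisor of $N$ coprime to $\xi_2$. Then $\gcd(N',N'')=1$, and every prime dividing $N''$ divides $\xi_2$. Choose $s\equiv0\pmod{N'}$ with $s\equiv1\pmod{N''}$, and put $C=(0,s)+\langle\xi\rangle$. Every $\zeta\in C$ has two properties:

- modulo $N'$, it satisfies $\zeta_1=\xi_1\xi_2^{-1}\zeta_2$;
- modulo $N''$, its coordinate $\zeta_2$ is a unit.

By the Chinese remainder theorem, $\zeta\in\langle(c,1)\rangle$ for some $c$. So (4) gives $\Omega\cap C\subseteq\{0\}$. Since $\Omega$ meets $C$, it follows that $C=\langle\xi\rangle$. But then $0\ne\xi\in\Omega\cap C$, a contradiction. ∎

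Without a Nyquist frequency, the counting rule forces every odd solution to have a region that wraps around the torus in two directions. This prevents all other regions from being periodic.

**Lemma 3.4 (a wrapping region).** *Let $Z\subseteq T$ be connected, satisfy $Z=-Z$, and contain $0$, $(N/2,0)$ and $(0,N/2)$. If $S$ is nonempty, connected and disjoint from $Z$, then $S+t\ne S$ for all $t\ne0$.*

*Proof.* Draw the grid in $\mathbb R^2/N\mathbb Z^2$. A path in $Z$ from $0$ to $(N/2,0)$ has displacement $v\equiv(N/2,0)\pmod N$. Following it by its reflection, traversed backwards, gives a closed walk in $Z$ with displacement $2v$. Its homology class is $\alpha=2v/N\equiv(1,0)\pmod2$. In the same way, $Z$ contains a closed walk of class $\beta\equiv(0,1)\pmod2$. Since $\det(\alpha,\beta)$ is odd, these classes are linearly independent.

Suppose that $S+t=S$ with $t\ne0$. A path in $S$ from some $p$ to $p+t$ has a nonzero displacement $\gamma\in\mathbb Z^2$. Concatenating $N$ successive translates of this path gives a closed walk in $S$ of class $\gamma$. One of the intersection numbers $\det(\gamma,\alpha)$ and $\det(\gamma,\beta)$ is nonzero, so this walk meets a walk in $Z$. Grid walks that meet share a node, which contradicts $S\cap Z=\emptyset$. ∎

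**Lemma 3.5 (a subgroup is its poorest coset).** *Suppose that $\Omega$ contains no Nyquist frequency, and put $X=\Omega\setminus\{0\}$. Then, for every subgroup $\Lambda$ and every frequency $\eta$,*

$$\#\big(X\cap(\eta+\Lambda)\big)\ge\#(X\cap\Lambda).$$

*Proof.* Let $H$ be generated by $\Lambda^\perp$ and $\sigma$. Let $\chi$ be $1$ on translations and $-1$ on reflections. The space $W\cap U_\chi$ is spanned by the functions $\operatorname{Im}e_\xi$ with $\xi\in X\cap\Lambda$, so $2m_\chi=\#(X\cap\Lambda)$.

Take a saturated $x\in U_\chi$. It is odd, and the trace in (2) is $1$. By Proposition 2.1(iii), one region $Z$ contains all four fixed nodes of $\sigma$. Then $Z=-Z$, so the orbit of $Z$ is inadmissible.

The stabilizer of a region in an admissible orbit contains only translations, and by Lemma 3.4 it is trivial. Thus each of the $m_\chi$ admissible orbits splits into two free orbits of $\Lambda^\perp$. By (3) and Lemma 2.1, every coset of $\Lambda$ contains at least $2m_\chi$ elements of $\Omega$. For $\eta\notin\Lambda$ these elements belong to $X$, and for $\eta\in\Lambda$ there is nothing to prove. ∎

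**Proposition 3.2 (masks without a Nyquist frequency).** *If $\Omega$ contains no Nyquist frequency, then every nonzero $\xi\in\Omega$ lies off the axes and diagonals, and its order is divisible by two distinct odd primes.*

*Proof.* Each axis and each diagonal contains a Nyquist frequency. Lemma 3.3 with $\pi(p)=p_1$, $p_2$ and $p_1\pm p_2$ therefore gives the first claim.

Fix an odd prime $q$. For $q^i\mid N$, let $C_i\subseteq\mathbb Z_N$ be the subgroup of order $q^i$. We show by induction on $i+j$ that $X=\Omega\setminus\{0\}$ misses $C_i\times C_j$. For $i=0$ or $j=0$, this follows from the first claim. Otherwise identify

$$(C_i\times C_j)/(C_{i-1}\times C_{j-1})\cong\mathbb F_q^2 .$$

For $B\subseteq\mathbb F_q^2$, let $\phi(B)$ count the elements of $X\cap(C_i\times C_j)$ whose class lies in $B$. By induction, $\phi$ vanishes on both axes of $\mathbb F_q^2$.

The $q+1$ lines through a point $a$ cover every other point exactly once. Summing over the lines $L$ through the origin therefore gives

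$$\sum_L\big[\phi(a+L)-\phi(L)\big]=q\big[\phi(\{a\})-\phi(\{0\})\big],$$

a form of the inversion formula for the finite Radon transform [11]. Every term on the left is nonnegative by Lemma 3.5. For $a$ on the second axis the right side is zero, so every term vanishes. Taking $L$ to be the first axis gives $\phi(a+L)=0$. These lines cover $\mathbb F_q^2$, which completes the induction.

Thus $X$ contains no element whose order is a power of $q$. By Lemma 3.2, it contains no element of order $2^iq^j$. Since $q$ was an arbitrary odd prime, the second claim follows. ∎

*Proof of necessity under (b) and (c).* If $\Omega$ contains a Nyquist frequency, apply Proposition 3.1. Otherwise, Proposition 3.2 gives $\Omega=\{0\}$ under (b) and contradicts the hypothesis under (c). ∎

## 4 Implications

Subsection 4.1 shows that the non-uniqueness found above persists under noise and under common changes to the penalty. Subsection 4.2 discusses odd grids and random masks. Subsection 4.3 applies the counting rule to operators with only a mirror symmetry.

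### 4.1 Persistence of non-uniqueness

**Proposition 4.1 (an open set of data).** *The set of $b$ for which (1) has more than one solution is open.*

*Proof.* The function $\varphi(y)=\min\{\mathrm{TV}(x):Ax=y\}$ is a seminorm on the column space of $A$, extended by $\infty$ elsewhere. The fitted value $y(b)$ is the proximal point of $\varphi$ at $b$. Hence $y(b)$ and $\varphi(y(b))$ are continuous in $b$. The solution set is

$$\{x:Ax=y(b),\ \mathrm{TV}(x)\le\varphi(y(b))\}.$$

This is a feasible linear system in which only the right-hand side depends on $b$. By Hoffman's bound [8], the distance of any point to this set is at most a fixed multiple of its constraint violation. Two distinct solutions for $b$ therefore have distinct solutions near them for all nearby data. ∎

Thus, for every mask excluded by Theorem 1.1, Gaussian noise produces non-uniqueness with positive probability. We make no claim about how large that probability is.

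Nonnegativity constraints do not restore well-posedness, because adding a large constant to two accessible vectors keeps them accessible and makes them positive.

Part of the result also covers isotropic total variation. That penalty is convex and translation-invariant, and it agrees with the anisotropic one on functions of a single coordinate. The averaging argument of Lemma 3.3 therefore applies to it. On an even grid, it is ill-posed whenever $\Omega$ contains some, but not all, of the nonzero frequencies on an axis.

### 4.2 Odd grids and random masks

Lemma 3.3 shows that the low-pass uniqueness theorem of [4] fails on a cycle of even length $N$ for every cutoff from $1$ to $N/2-1$. Evenness cannot be dropped from Theorem 1.1.

**Proposition 4.2 (an exception on odd grids).** *For odd $N\ge5$, the mask $\{0,\pm(1,0)\}$ is well-posed on $\mathbb Z_N^2$.*

*Proof.* Averaging along the second direction shows that every accessible vector has the form $g(p_1)$. The mean of $g$ is measured. With $\omega=e^{2\pi i/N}$, the differences $y_j=g(j+1)-g(j)$ minimize $\|y\|_1$ subject to

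$$\sum_j y_j=0,\qquad \sum_j y_j\omega^j=\gamma,$$

where $\gamma$ is determined by the coset. If $\gamma=0$, then $y=0$.

Otherwise, linear programming duality gives a nonconstant real affine function $\ell$ on $\mathbb C$ with $|\ell(\omega^j)|\le1$, such that every minimizer is supported where $|\ell(\omega^j)|=1$. A regular odd polygon has no parallel edges, so there are at most three such vertices. They are affinely independent, and hence the constraints determine $y$. ∎

Such exceptions are rare. On large grids of either parity, a typical mask is far from well-posed.

**Theorem 4.1 (random masks).** *Fix $\rho\in(0,1)$ and $\varepsilon>0$. Let $\Omega\subseteq\mathbb Z_N^2$ contain $0$, and let it contain each other pair $\{\xi,-\xi\}$ independently with probability $\rho$. There is $c>0$ such that, for all sufficiently large $N$, the following hold with probability at least $1-\varepsilon$:*

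- *some solution set of (1) has dimension at least $cN^{3/2}$;*
- *the problem remains ill-posed after appending fewer than $cN^{3/2}$ arbitrary rows to $A$.*

*Proof.* Let $r=\lfloor\sqrt N\rfloor$ and $\Lambda=\langle(1,r)\rangle$. Then $H=\Lambda^\perp=\{p:p_1+rp_2\equiv0\}$ has index $N$ in $T$. Take $x$ saturated for the trivial character of $H$, which exists by Lemma 2.2 without assuming well-posedness. It has at least $\#(\Omega\cap\Lambda)$ orbits of regions.

We first bound the number of orbits that are not free. If $v\in\mathbb Z^2$ satisfies $v_1+rv_2\equiv0\pmod N$ and $\|v\|_1<r$, then $|v_1+rv_2|<r^2\le N$. This forces $v_1=-rv_2$ and hence $v=0$. So distinct nodes that are congruent modulo $H$ are at distance at least $r$.

A region with a nontrivial stabilizer contains two such nodes. Among all paths in the region that join such a pair, take a shortest one. Its first $r$ nodes are pairwise incongruent, so the orbit of the region covers at least $r$ of the $N$ cosets of $H$. There are therefore at most $N/r\le2\sqrt N$ orbits that are not free. By (3),

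$$\dim(R(x)\cap K)\ge\sum_C\max\big\{\#(\Omega\cap\Lambda)-2\sqrt N-\#(\Omega\cap C),\,0\big\}. \tag{5}$$

The count $\#(\Omega\cap\Lambda)$ has mean at least $\rho N$ and variance at most $N$. With $t=\sqrt{2/\varepsilon}$, it is at least $\rho N-t\sqrt N$ with probability at least $1-\varepsilon/2$.

Since $T/\Lambda\cong\mathbb Z_N$, we can choose $\lfloor(N-1)/2\rfloor$ cosets that, together with their negatives, are all distinct. Their counts are independent $\mathrm{Binomial}(N,\rho)$ variables. By the central limit theorem, for large $N$ each is at most $\rho N-(t+3)\sqrt N$ with probability at least some $\kappa=\kappa(\rho,t)>0$. With probability tending to one, this happens for at least $\kappa N/4$ of them. When both events occur, (5) gives

$$\dim(R(x)\cap K)\ge\kappa N^{3/2}/4 .$$

Lemma 2.1 now gives the first claim. Appending a row keeps $x$ accessible and lowers this dimension by at most one, which gives the second. ∎

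### 4.3 Mirror-symmetric measurements

**Corollary 4.1 (paired measurements).** *Let $G$ be any weighted graph, and let $\sigma$ be an involutive automorphism with a fixed node. If the rows of $A$ are linearly independent and are exchanged in pairs by $\sigma$, then the problem regularized by $\mathrm{TV}_G$ is ill-posed.*

*Proof.* The rows form a basis of $W$ in which $\sigma$ has zero diagonal, so $\operatorname{tr}(\sigma|_W)=0$. If the problem were well-posed, Proposition 2.1(iii) with $x_0=0$ would place the fixed node in no region. ∎

As an example, take the non-periodic pixel graph of [5] with odd side length, and let $\sigma$ be the half-turn about the central pixel. A centred parallel-beam detector with an even number of bins has its rays exchanged in pairs by $\sigma$. Whenever the resulting rows are linearly independent, the problem is ill-posed, regardless of the projection angles. Alignment with the pixel axes, as in [5], is not needed.

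## 5 Conclusions

Although well-posedness is hard to verify for general operators, it has a short description for shift-invariant operators on the grids of Theorem 1.1: the mask must be a coordinate subgroup. The tomographic example of [5] is thus an instance of a general obstruction. Symmetric data have symmetric solutions, and the regions of those solutions require more measurements of some symmetry type than the operator supplies.

The classification does not cover every grid. It is false for odd squares, where we do not know the full list of exceptions. For even squares, Propositions 3.1 and 3.2 leave open only those masks whose nonzero frequencies all avoid the axes and diagonals and all have order divisible by two distinct odd primes. The smallest undecided even side length is $30$.
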